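\documentclass{article}
\usepackage[a4paper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gm}{\cG_{\max}}
\newcommand{\dd}{\mathrm{d}}
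\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Rare Failure Probabilities of the Compliance:\\ Polynomially Many Solves at Moderate Contrast\\ and Hardness for Networks at High Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider symmetric coercive problems whose stiffness is affine and nondecreasing in $m$ independent parameters, each uniform on $[1,\kappa]$, and the probability $p$ that the compliance exceeds a threshold. The failure set is the complement of a convex set. For $\kappa<e^{2\pi/\sqrt{15}}\approx5.06$ we prove that an Interacting Particle System computes $p$ to relative accuracy $\varepsilon$ with a number of solves polynomial in $m$, $\log(1/p)$ and $1/\varepsilon$, uniformly in the mesh. The mixing of the Markov transitions is not assumed. It follows from a new Poincar\'e inequality whose constant depends only on $\kappa$. We also analyse a multilevel version. In the opposite direction, approximating $p$ within a factor of two is NP-hard for resistor networks once $\kappa$ exceeds an explicit constant $\kappa_*\approx8.11$. This constant is sharp for networks in which every parameter has small leverage, where our algorithm is polynomial for each $\kappa<\kappa_*$. For general linear quantities of interest, the problem is NP-hard at every contrast.
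\end{abstract}

\section{Introduction}
A central task in uncertainty quantification is to compute the probability $p$ that a Quantity of Interest (QoI) of a Partial Differential Equation (PDE) with random coefficients crosses a critical value. Multilevel methods for this task were developed in \cite{EHM,HST}. Recently, Aylwin and Pinto \cite{AP} combined them with an Interacting Particle System. Their analysis bounds the absolute error, and it assumes a minorization condition on the Markov transitions that is uniform in the level. They name rare events as a direction for further work.

For a rare event only the relative error is meaningful, and independent sampling needs of order $1/p$ solves. The standard remedies are subset simulation and sequential Monte Carlo \cite{AB,CDFG}, along with their multilevel forms \cite{UP,WLPU,ESWD}. They are meant to replace $1/p$ by a power of $\log(1/p)$, but whether they do depends on how their Markov transitions mix far out in the tail. General bounds for particle systems \cite{Sch,LCV} and for sampling non-convex sets \cite{VW} take a mixing or isoperimetric estimate as their input. Such estimates are classical for convex sets \cite{DFK,LV}. Other rigorous approaches use the local geometry of the failure boundary \cite{WKT}, or concern the connectivity of random graphs \cite{FFG}. We know of no earlier bound polynomial in both the number of parameters and $\log(1/p)$ for the non-convex failure sets of affine-parametric elliptic problems.

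In this article we study when such a bound is possible. The stiffness is $a_0+\sum_{j=1}^my_ja_j$, with nonnegative symmetric forms $a_j$ and independent parameters $y_j$ uniform on $[1,\kappa]$. No decay of the $a_j$ is required. The QoI $\cG$ is the compliance, that is, the work done by the load, and $p=\IP(\cG>t)$. With $\Lambda:=\log(e/p)$, our results are the following.
\begin{enumerate}
\item If $\kappa<\kappa_0\approx5.06$, a particle system returns $p$ to relative accuracy $\varepsilon$, with probability at least $\frac34$, after
\[
O\big(m^4\Lambda^2(\varepsilon^{-2}+m^2\Lambda^2)\big)
\]
solves (Theorem \ref{thm:main}). The constant depends only on $\kappa$, and $m$ may be replaced by a quantity that depends only on the tail of $\cG$.
\item In the same range of $\kappa$, a multilevel Galerkin version attains the exponents in $\varepsilon$ of \cite{EHM,AP}, now for the relative error. The prefactor is polynomial in $m$, $\Lambda$ and $(\max\cG-t)^{-1}$ (Theorem \ref{thm:ml}).
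\item If $\kappa>\kappa_*\approx8.11$, it is NP-hard to approximate $p$ within a factor of two for resistor networks, even if all parameters have arbitrarily small leverage (Theorem \ref{thm:hard}). For every $\kappa<\kappa_*$, the bound in item 1 holds when the leverage is small enough. On networks of small leverage, $\kappa_*$ is therefore the exact location of a computational phase transition.
\item If the compliance is replaced by a general linear QoI, the problem is NP-hard for every rational $\kappa>1$ (Theorem \ref{thm:hard}).
\end{enumerate}

The positive results rest on a Poincar\'e inequality for the densities proportional to $e^{\lambda\cG}$ on the cube, uniform in $\lambda\ge0$ and $m$. These densities are log-\emph{convex}. However, the Hessian of the compliance is bounded by a diagonal matrix built from its gradient, and a large gradient confines the measure near a face of the cube. Hardy's inequality shows that the confinement prevails at moderate contrast.

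Several tools are borrowed. The Hessian bound is the concavity theorem of Shannon and Hagelbarger \cite{SH}, and related derivative estimates appear in \cite{Ros}. The reduction of Bochner's identity to one-dimensional estimates is due to Helffer \cite{Hel}; see also \cite{Led2}. Our transitions use position-dependent steps, in the spirit of \cite{KN}, and are analysed by a smoothing argument in the spirit of \cite{Led1}. The potentials in the hardness proof are of the type that Biskup and Koteck\'y \cite{BK} used to obtain phase coexistence in gradient fields.

\subsection{Paper Layout}
Section \ref{sec:context} describes the model and the elementary properties of the compliance. Section \ref{sec:poincare} proves the Poincar\'e inequality, with the case of small leverage deferred to Appendix \ref{apdx}. Section \ref{sec:ips} constructs and analyses the particle system. Section \ref{sec:hard} proves hardness, and Section \ref{sec:conc} lists what remains open.

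\subsection{Notation}
We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\kappa$, unless stated otherwise, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. The integral of $\varphi$ against a measure $\nu$ is $\nu(\varphi)$. Sums over parameter indices run from $1$ to $m$, and $\one:=(1,\dots,1)$. Upper bounds assume exact real arithmetic.

\section{General Context}\label{sec:context}
\subsection{Problem Setting and Parametric Model}
Let $\kappa>1$ and let $\mu$ be the uniform probability measure on $\cP:=[1,\kappa]^m$. Let $a_0,\dots,a_m$ be bounded, symmetric, positive semidefinite bilinear forms on a real Hilbert space $\cH$, whose sum is coercive. We set
\[
a(y;\cdot,\cdot):=a_0+\sum_jy_ja_j,\qquad\|v\|_y^2:=a(y;v,v),\qquad|v|_j^2:=a_j(v,v).
\]
Given $f\in\cH'$, let $u(y)$ solve $a(y;u(y),v)=f(v)$ for all $v\in\cH$. The compliance and the local energies are
\begin{equation}\label{eq:G}
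\cG(y):=f(u(y))=\max_{v\in\cH}\big(2f(v)-\|v\|_y^2\big),\qquad e_j(y):=|u(y)|_j^2.
\end{equation}
A \emph{solve} at $y$ returns $\cG(y)$ and all $e_j(y)$, which are read off from the single solution $u(y)$. The function $\cG$ is smooth, convex and nonincreasing in each variable. We write
\[
p(t):=\mu(\cG>t),\qquad\Gm:=\cG(\one),\qquad B:=\sum_je_j(\one).
\]
The threshold $t$ is fixed with $\Delta:=\Gm-t>0$, so that $p:=p(t)>0$.

\begin{example}[Diffusion]\label{ex:pde}
Consider $-\nabla\cdot(c\nabla u)=f$ on a bounded domain with homogeneous Dirichlet conditions. Let $c=\bar c+\sum_j\xi_j\psi_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$, the mean $\bar c$ is bounded above and away from zero, $\psi_j\ge0$, and $\sum_j\psi_j\le\rho\bar c$ for some $\rho\in(0,1)$. With $y_j:=(1+\rho\xi_j)/(1-\rho)$ we have
\[
c=\Big(\bar c-\frac1\rho\sum_j\psi_j\Big)+\frac{1-\rho}{\rho}\sum_jy_j\psi_j.
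\]
This is our model with $\kappa=(1+\rho)/(1-\rho)$. In particular, $\rho=\frac23$ corresponds to $\kappa=5$.
\end{example}

\begin{example}[Networks]\label{ex:net}
Take a finite connected multigraph with one grounded vertex, and let $\cH$ be the space of potentials. Each edge has either a fixed conductance or a conductance $c_jy_j$ with its own parameter. The form $\|v\|_y^2$ is the Dirichlet energy and $f$ is the vector of injected currents.
\end{example}

For $X\in\IR^m$, define $w_X=w_X(y)\in\cH$ by
\begin{equation}\label{eq:w}
a(y;w_X,v)=\sum_jX_ja_j(u(y),v)\qquad\forall v\in\cH.
\end{equation}
Differentiating the equation for $u$ shows that its derivative in the direction $X$ is $-w_X$.

\begin{lemma}\label{lem:basic}
For all $y,z\in\cP$ and $X\in\IR^m$ the following hold.
\begin{enumerate}
\item[(i)] $\partial_j\cG=-e_j$ and $X^\top\nabla^2\cG\,X=2\|w_X\|_y^2\le2\sum_je_jX_j^2/y_j$.
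\item[(ii)] $\sum_j\big(\sqrt{e_j(z)}-\sqrt{e_j(y)}\big)^2\le\sum_je_j(y)(z_j-y_j)^2$.
\item[(iii)] $\kappa^{-1}\sum_je_j(\one)(y_j-1)\le\Gm-\cG(y)\le\sum_je_j(\one)(y_j-1)$.
\item[(iv)] $\Gm-\cG(y)\le\kappa\sum_je_j(y)(y_j-1)$.
\item[(v)] $\sum_je_j(y)\le\kappa^2B$ and $B\le\Gm\le\kappa\cG(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first derivative of $\cG$ along $X$ is $-f(w_X)=-a(y;u,w_X)=-\sum_jX_je_j$. The second is $2\sum_jX_ja_j(u,w_X)=2\|w_X\|_y^2$. Moreover,
\[
\|w_X\|_y^2\le\sum_j|X_j|\sqrt{e_j}\,|w_X|_j\le\Big(\sum_je_jX_j^2/y_j\Big)^{1/2}\|w_X\|_y,
\]
which proves (i). Next, $a(z;u(y)-u(z),v)=\sum_j(z_j-y_j)a_j(u(y),v)$, so the same estimate gives
\begin{equation}\label{eq:pert}
\sum_j|u(z)-u(y)|_j^2\le\|u(z)-u(y)\|_z^2\le\sum_je_j(y)\frac{(z_j-y_j)^2}{z_j}.
\end{equation}
This implies (ii). Evaluating the quadratic functional that defines $\cG(z)$ at $v=u(y)$ yields
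\[
\cG(z)=\cG(y)-\sum_je_j(y)(z_j-y_j)+\|u(z)-u(y)\|_z^2.
\]
Together with \eqref{eq:pert}, the case $y=\one$ gives (iii) and the case $z=\one$ gives (iv). The first bound in (v) follows from (ii) and the triangle inequality in $\IR^m$. Finally, $B\le\|u(\one)\|_\one^2=\Gm$, and $\Gm\le\kappa\cG(y)$ follows from \eqref{eq:G} and $\|v\|_y^2\le\kappa\|v\|_\one^2$.
\end{proof}

If $B=0$ then $\cG$ is constant, so we assume $B>0$.

\begin{lemma}\label{lem:tail}
For $x>0$ let $P(x):=\mu(\Gm-\cG<x)$. Then $\min\{1,x/(\kappa B)\}^m\le P(x)\lesssim x/B$, and $x^{-\kappa m}P(x)$ is nonincreasing.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}(iii), the event occurs whenever all $y_j-1<x/B$. This gives the lower bound. For the upper bound put $s_j:=(\kappa-1)e_j(\one)/(\kappa x)$. Lemma \ref{lem:basic}(iii), Markov's inequality and $(1-e^{-s})/s\le(1+s/2)^{-1}$ give
\[
P(x)\le e\,\mu\big(e^{-(\Gm-\cG)/x}\big)\le e\prod_j(1+s_j/2)^{-1}\le\frac{2e}{\sum_js_j}\lesssim\frac xB.
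\]
Finally, let $\Phi(s):=\Gm-\cG(\one+s(y-\one))$ for $s\in(0,1]$. Lemma \ref{lem:basic}(iv) says that $\Phi(s)\le\kappa s\Phi'(s)$, so $\Phi(s)\le s^{1/\kappa}\Phi(1)$. The map $y\mapsto\one+s(y-\one)$ has Jacobian $s^m$. Hence $P(s^{1/\kappa}x)\ge s^mP(x)$.
\end{proof}

\subsection{Numerical Approximation}
Restricting all forms to a subspace $\cH_\ell\subset\cH$ gives a problem of the same type, with the same $\kappa$ and $m$. Its compliance is the Galerkin approximation $\cG_\ell$, and $\cG_\ell\le\cG$ by \eqref{eq:G}. Our bounds on the number of solves therefore hold on every mesh. For the multilevel result only, we use the hypothesis on the discretization made in \cite{AP}.

\begin{assumption}\label{as:num}
There are $\alpha\in(0,1)$ and $q,r,C_\cG>0$ such that, for all $\ell\ge0$, we have $\cG-\cG_\ell\le\delta_\ell:=C_\cG\alpha^{q\ell}$ on $\cP$, and a solve on level $\ell$ has cost $O(\alpha^{-r\ell})$.
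\end{assumption}

\section{A Poincar\'e Inequality for the Tilted Measures}\label{sec:poincare}
For $\lambda\ge0$, let $\nu_\lambda$ be the probability measure proportional to $e^{\lambda\cG}\mu$, and put $\theta_j:=\lambda e_j$. The two relevant contrasts are
\[
\kappa_0:=e^{2\pi/\sqrt{15}}\approx5.06,\qquad\kappa_*:=1+\frac1{\max_{x>0}\omega(x)}\approx8.11,\qquad\omega(x):=\frac1x+\frac1{e^x-1}-\frac{2xe^x}{(e^x-1)^2}.
\]
To see the meaning of $\kappa_*$, let $Y_s$ have density proportional to $e^{-sy}$ on $[1,\kappa]$. A direct computation gives $2s\Var(Y_s)-\IE Y_s=(\kappa-1)\omega((\kappa-1)s)-1$ for $s>0$. Therefore
\begin{equation}\label{eq:varrho}
\varrho:=\sup_{s>0}\frac{2s\Var(Y_s)}{\IE Y_s}\quad\text{satisfies}\quad\varrho<1\ \text{ if }\kappa<\kappa_*,\qquad\varrho>1\ \text{ if }\kappa>\kappa_*.
\end{equation}

If $\cH$ is finite dimensional, let $A(y)$ and $A_j$ be the matrices of $a(y;\cdot,\cdot)$ and $a_j$. The \emph{leverage} of parameter $j$ is $\tr(A(\one)^{-1}A_j)$. In a network it is $c_j$ times the effective resistance across the edge at $y=\one$. For example, it equals $2/n$ on the complete graph with $n$ vertices and equal weights.

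\begin{assumption}\label{as:contrast}
One of the following holds.
\begin{enumerate}
\item[(a)] $\kappa<\kappa_0$.
\item[(b)] $\kappa<\kappa_*$, the space $\cH$ is finite dimensional, and all leverages are at most the constant $\tau_\kappa>0$ determined in Appendix \ref{apdx}.
\end{enumerate}
\end{assumption}

We first give a general criterion. Call a smooth vector field $X$ on $\cP$ \emph{admissible} if each $X_j$ vanishes on the two faces $y_j\in\{1,\kappa\}$.

\begin{lemma}\label{lem:bochner}
Let $W$ be smooth and convex on $\cP$, with $\theta_j:=-\partial_jW\ge0$. Let $\IE$ refer to the probability measure proportional to $e^W\mu$. Put $\cD(X):=\IE\sum_{i,j}(\partial_iX_j)^2$ and $H:=\frac14+\pi^2/\log^2\kappa$. Every admissible $X$ satisfies
\begin{equation}\label{eq:hardy}
\IE\sum_j\frac{\theta_j}{y_j}X_j^2\le H^{-1/2}\cD(X),\qquad\IE\sum_j(1+\theta_j)^2X_j^2\le8\kappa^2\cD(X).
\end{equation}
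Suppose in addition that, for some $\delta>0$,
\begin{equation}\label{eq:crit}
\IE\big(X^\top\nabla^2W\,X\big)\le(1-\delta)\cD(X)\qquad\text{for all admissible }X.
\end{equation}
Then $\Var(g)\le8\kappa^2\delta^{-1}\,\IE\sum_j(\partial_jg)^2/(1+\theta_j)^2$ for all $g\in H^1(\cP)$.
\end{lemma}
\begin{proof}
Fix $j$ and all variables but $y_j$, and drop the index. The function $Z:=Xe^{W/2}$ vanishes at $1$ and $\kappa$. An integration by parts gives
\[
\int_1^\kappa(X')^2e^W=\int_1^\kappa(Z')^2+\Big(\frac{\theta^2}4+\frac{W''}2\Big)Z^2.
\]
Writing $Z(y)=\sqrt y\,\zeta(\log y)$, we obtain Hardy's inequality in the form
\[
\int_1^\kappa(Z')^2=\int_0^{\log\kappa}(\zeta')^2+\tfrac14\zeta^2\ge H\int_0^{\log\kappa}\zeta^2=H\int_1^\kappa\frac{Z^2}{y^2}.
\]
Since $W''\ge0$, it follows that
\[
\int_1^\kappa(X')^2e^W\ge\int_1^\kappa\Big(\frac H{y^2}+\frac{\theta^2}4\Big)X^2e^W.
\]
The bracket is at least $\sqrt H\,\theta/y$, and also at least $(1+\theta)^2/(8\kappa^2)$. Integrating over the other variables and summing over $j$ proves \eqref{eq:hardy}.

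Let $D_j\varphi:=\partial_j\varphi+\varphi\,\partial_jW$. For admissible $X$, two integrations by parts give
\begin{equation}\label{eq:ibp}
\IE(D_iX_i\,D_jX_j)=\IE\big(\partial_jX_i\,\partial_iX_j-X_iX_j\,\partial_i\partial_jW\big).
\end{equation}
There are no boundary terms, because $X_i$ vanishes on the $i$-th faces and $X_i\partial_iX_j$ vanishes on the $j$-th faces. Let $\cL:=\sum_jD_j\partial_j$, and let $\phi$ be a finite linear combination of the Neumann eigenfunctions of the cube, which are products of cosines. Then $\nabla\phi$ is admissible, and \eqref{eq:ibp}, \eqref{eq:crit} and \eqref{eq:hardy} give
\[
\IE(\cL\phi)^2\ge\delta\,\cD(\nabla\phi)\ge\frac\delta{8\kappa^2}\IE\sum_j(1+\theta_j)^2(\partial_j\phi)^2.
\]
Consequently,
\begin{equation}\label{eq:dual}
\big(\IE(g\,\cL\phi)\big)^2=\big(\IE(\nabla g\cdot\nabla\phi)\big)^2\le\frac{8\kappa^2}\delta\,\IE(\cL\phi)^2\;\IE\sum_j\frac{(\partial_jg)^2}{(1+\theta_j)^2}.
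\end{equation}
Assume $\IE g=0$. By the Lax--Milgram lemma there is $\phi_\infty\in H^1(\cP)$ with $\IE(\nabla\phi_\infty\cdot\nabla\psi)=\IE(g\psi)$ for all $\psi\in H^1(\cP)$. Replacing $\psi$ by $e^{-W}\psi$ shows that $\phi_\infty$ solves the Neumann problem for the Laplacian with right-hand side $g+\nabla W\cdot\nabla\phi_\infty\in L^2$. So the partial sums $\phi_n$ of its cosine series converge in $H^1$, and their Laplacians converge in $L^2$. Thus $-\cL\phi_n\to g$ in $L^2$, and passing to the limit in \eqref{eq:dual} completes the proof.
\end{proof}

\begin{theorem}\label{thm:poincare}
Under Assumption \ref{as:contrast} there is $C_P$, depending only on $\kappa$, such that
\[
\Var_{\nu_\lambda}(g)\le C_P\int_\cP\sum_j\frac{(\partial_jg)^2}{(1+\lambda e_j)^2}\,\dd\nu_\lambda\qquad\text{for all }\lambda\ge0\text{ and }g\in H^1(\cP).
\]
\end{theorem}
\begin{proof}
We verify \eqref{eq:crit} for $W=\lambda\cG$. Lemma \ref{lem:basic}(i) and \eqref{eq:hardy} bound its left-hand side by $2H^{-1/2}\cD(X)$. Since $H>4$ exactly when $\kappa<\kappa_0$, this settles case (a). Case (b) is verified in Appendix \ref{apdx}.
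\end{proof}

\section{Interacting Particle System}\label{sec:ips}
Assumption \ref{as:contrast} is in force in Sections \ref{ssec:kernel} and \ref{ssec:fk}. By Lemma \ref{lem:basic}(v), everywhere on $\cP$,
\begin{equation}\label{eq:d}
\sum_j\frac{\theta_j}{1+\theta_j}\le d=d(\lambda):=1+\min\{m,\kappa^2\lambda B\}.
\end{equation}

\subsection{Markov Transitions}\label{ssec:kernel}
As in \cite{AP}, we propose by a reflected random walk, but the step in each coordinate is adapted to its local energy. From $y$, draw independent $\xi_j$ with density $\phi(x):=\frac52(1+|x|)^{-6}$. Let $z_j$ be the result of folding
\[
y_j+\sigma_j(y)\xi_j,\qquad\sigma_j(y):=\frac1{d\,(1+\theta_j(y))},
\]
into $[1,\kappa]$ by repeated reflection. Then $|z_j-y_j|\le\sigma_j|\xi_j|$, and $\IE|\xi_j|=\frac14$, $\IE\xi_j^2=\frac16$, $\IE\xi_j^4=1$. The proposal density is
\[
Q(y,z)=\prod_jk_{\sigma_j(y)}(y_j,z_j),\qquad k_\sigma(x,x'):=\sum_\iota\frac1\sigma\phi\Big(\frac{\iota x'-x}\sigma\Big),
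\]
where $\iota$ ranges over the group generated by the reflections at $1$ and $\kappa$. The kernel $k_\sigma$ is symmetric, and termwise differentiation gives
\begin{equation}\label{eq:k}
|\partial_x\log k_\sigma|\le6/\sigma,\qquad|\sigma\,\partial_\sigma\log k_\sigma|\le5.
\end{equation}
The transition $\widetilde M_\lambda$ stays put with probability $\frac12$. Otherwise it proposes $z$ and accepts it with probability $\min\{1,e^{R(y,z)}\}$, where
\[
R(y,z):=\lambda\cG(z)-\lambda\cG(y)+\log Q(z,y)-\log Q(y,z).
\]
It is reversible for $\nu_\lambda$, has nonnegative spectrum, and needs at most one new solve per step.

\begin{proposition}\label{prop:gap}
The spectral gap of $\widetilde M_\lambda$ is at least $c\,d(\lambda)^{-2}$, with $c>0$ depending only on $\kappa$.
\end{proposition}
\begin{proof}
Replacing $f$ by $\sqrt\lambda f$, we may assume $\lambda=1$ and $\theta_j=e_j$. We bound the transition from below by a product kernel, and use that kernel to smooth test functions.

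Write $\theta_j=\theta_j(y)$ and $E^2:=\sum_j\theta_j(z_j-y_j)^2$. For $a,b\ge0$, Taylor's formula gives
\[
|\log(1+b^2)-\log(1+a^2)|\le\frac{2a|b-a|}{1+a^2}+(b-a)^2.
\]
With Lemma \ref{lem:basic}(ii) and \eqref{eq:d}, this implies
\[
\sum_j\Big|\log\frac{\sigma_j(z)}{\sigma_j(y)}\Big|\le2\sqrt d\,E+E^2\le1+2dE^2.
\]
The convexity of $\cG$, the symmetry of $k_\sigma$ and \eqref{eq:k} then show that
\[
-R(y,z)\le5+\sum_j\Psi_j,\qquad\Psi_j:=\theta_j\big(|z_j-y_j|+10d(z_j-y_j)^2\big).
\]
Let $S(y,\cdot)$ be the product probability density proportional to $\prod_jk_{\sigma_j(y)}(y_j,z_j)e^{-\Psi_j}$. Under $Q(y,\cdot)$, the mean of $\sum_j\Psi_j$ is at most $\frac14+\frac{10}6<2$ by \eqref{eq:d}. By Jensen's inequality the normalizing constant is at least $e^{-2}$. Hence
\begin{equation}\label{eq:minor}
S(y,z)\le e^7Q(y,z)\min\{1,e^{R(y,z)}\}.
\end{equation}

Let $g$ be bounded and $Sg(y):=\int g(z)S(y,z)\,\dd z$. Let $s_j(z_j)$ be the derivative in $y$, along $X\in\IR^m$, of $\log k_{\sigma_j(y)}(y_j,z_j)-\Psi_j$. This expression is Lipschitz in $y$, uniformly in $z$, so $Sg$ is Lipschitz and we may differentiate under the integral. The derivative $\partial_XSg(y)$ is the covariance of $g$ and $\sum_js_j$ under $S(y,\cdot)$. By \eqref{eq:k} and $|z_j-y_j|\le\sigma_j|\xi_j|$,
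\[
|s_j|\lesssim(1+\xi_j^2)\Big(d(1+\theta_j)|X_j|+\frac{|\partial_X\theta_j|}{1+\theta_j}\Big).
\]
Here $|\partial_X\theta_j|=2|a_j(u,w_X)|\le(1+\theta_j)|w_X|_j$, and $\sum_j|w_X|_j^2\le\sum_j\theta_jX_j^2$. The $s_j$ are independent under $S(y,\cdot)$, and $S\le e^7Q$. The variance of their sum is therefore $\lesssim d^2\sum_j(1+\theta_j)^2X_j^2$. Applying the Cauchy--Schwarz inequality and optimizing over $X$, we get
\[
\sum_j\frac{(\partial_jSg(y))^2}{(1+\theta_j)^2}\lesssim d^2\int(g(z)-g(y))^2S(y,z)\,\dd z.
\]
The last integral also bounds $(g(y)-Sg(y))^2$. By Theorem \ref{thm:poincare} and \eqref{eq:minor},
\[
\Var_{\nu_\lambda}(g)\le2\Var_{\nu_\lambda}(Sg)+2\nu_\lambda\big((g-Sg)^2\big)\lesssim d^2\iint(g(z)-g(y))^2\,\widetilde M_\lambda(y,\dd z)\,\nu_\lambda(\dd y).\qedhere
\]
\end{proof}

\subsection{Feynman--Kac Measures and their Particle Approximation}\label{ssec:fk}
We increase the tilt first additively and then geometrically, in the manner of annealing algorithms for volumes \cite{LV}:
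\[
\lambda_0:=0,\qquad\lambda_{k+1}:=\lambda_k+c_0\max\Big\{\frac1B,\frac{\lambda_k}m\Big\},\qquad c_0:=\frac{\log(9/8)}{\max\{\kappa,C_P\}}.
\]
For each \emph{stage} $k$ we define
\[
\eta_k:=\nu_{\lambda_k},\quad\gamma_k:=e^{\lambda_k(\cG-t)}\mu,\quad G_k:=e^{(\lambda_{k+1}-\lambda_k)(\cG-t)},\quad F_k:=e^{-\lambda_k(\cG-t)}\ind_{\cG>t}.
\]
Then $p=\gamma_k(F_k)$ for every $k$. Put $p_k:=\eta_k(\cG>t)$, and let $K_*$ be the first stage with $p_k>\frac34$. Recall that $\Lambda=\log(e/p)$, and set
\begin{equation}\label{eq:D}
D:=\min\Big\{m,\ \inf_{0<\delta\le1}\frac1\delta\log\frac e{p((1+\delta)t)}\Big\}\ge1.
\end{equation}

\begin{lemma}\label{lem:schedule}
The following hold.
\begin{enumerate}
\item[(i)] $\dd\eta_{k+1}/\dd\eta_k\le\frac98$ for all $k$.
\item[(ii)] $K_*\lesssim D\Lambda$. For $k\le K_*$ we have $\lambda_k\lesssim m/\Delta$ and $d(\lambda_k)\lesssim D$.
\item[(iii)] If $k\le K_*$ and $p_k\ge\frac14$, then $\eta_k(F_k)\gtrsim1/d(\lambda_k)$.
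\end{enumerate}
\end{lemma}
\begin{proof}
The derivative of $\lambda\mapsto\nu_\lambda(\cG)$ is $\Var_{\nu_\lambda}(\cG)$, which is at most $C_Pm/\lambda^2$ by Theorem \ref{thm:poincare}. Its limit at infinity is $\Gm$. Together with Lemma \ref{lem:basic}(iii), this gives
\begin{equation}\label{eq:mean}
\Gm-\nu_\lambda(\cG)\le\min\{\kappa B,\,C_Pm/\lambda\}.
\end{equation}
By Jensen's inequality, $\dd\eta_{k+1}/\dd\eta_k\le\exp\big((\lambda_{k+1}-\lambda_k)(\Gm-\eta_k(\cG))\big)$. This proves (i).

For (ii) we may assume $K_*\ge1$. Then $\cG\le t$ somewhere, so $\Delta\le\kappa B$ and $B\le\kappa t$ by Lemma \ref{lem:basic}. For $k<K_*$ we have $\eta_k(\cG\le t)\ge\frac14$, and \eqref{eq:mean} gives $\lambda_k\le4C_Pm/\Delta$. In particular $K_*$ is finite. Also,
\[
e^{\lambda_k\delta t}p((1+\delta)t)\le\gamma_k(1)\le4\gamma_k(\cG\le t)\le4.
\]
Since $\lambda_{k+1}\le2\lambda_k+1/B$, we obtain for all $k\le K_*$ and $\delta\in(0,1]$ that
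\[
\lambda_k\lesssim\frac m\Delta,\qquad\lambda_kB\lesssim\frac1\delta\log\frac e{p((1+\delta)t)}.
\]
Thus $d(\lambda_k)\lesssim D$, and $\lambda_kB\lesssim m/p$ by Lemma \ref{lem:tail}. While $\lambda_kB\le m$, each stage adds $c_0$ to $\lambda_kB$, so there are $O(D)$ such stages up to $K_*$. Stages with $\lambda_kB>m$ occur only if $m\lesssim D$. Each multiplies $\lambda_k$ by $1+c_0/m$, so there are $O(m\Lambda)$ of them.

Part (iii) is clear for $k=0$. For $k\ge1$, part (i) gives $p_k\le\frac98\cdot\frac34<\frac78$. Let $g:=\min\{1,\lambda_k(\cG-t)_+\}$ and $b:=\eta_k(0<g<1)$. Theorem \ref{thm:poincare} and \eqref{eq:d} give $\Var_{\eta_k}(g)\le C_Pd(\lambda_k)b$. If $b\le\frac18$, then $g$ takes each of the values $0$ and $1$ with probability at least $\frac18$, so its variance is at least $\frac1{64}$. In either case $b\gtrsim1/d(\lambda_k)$, and $\eta_k(F_k)\ge b/e$.
\end{proof}

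By Proposition \ref{prop:gap}, a transition $M_k$ consisting of $O(d(\lambda_k)^2)$ steps of $\widetilde M_{\lambda_k}$ satisfies $\Var_{\eta_k}(M_k\varphi)\le\frac14\Var_{\eta_k}(\varphi)$ for all $\varphi$. We use the standard particle system \cite{DM} for these transitions. It starts with $N$ independent samples from $\mu$. Given the empirical measure $\eta_k^N$ at stage $k$, each of the $N$ new particles is obtained independently by drawing from the measure proportional to $G_k\eta_k^N$ and applying $M_{k+1}$. We put
\[
\gamma_k^N:=\eta_k^N\prod_{i<k}\eta_i^N(G_i),\qquad\Gamma_k:=\frac{\gamma_k^N}{\gamma_k(1)},\qquad\Omega_K:=\big\{|\Gamma_k(1)-1|\le\tfrac12\text{ for all }k\le K\big\}.
\]
The next lemma combines the martingale decomposition of \cite{DM} with an $L^2$ stability estimate of the kind used in \cite{Sch}.

\begin{lemma}\label{lem:ips}
Let $K\ge0$ and let $\varphi$ be bounded. Then $\IE\,\Gamma_K(\varphi)=\eta_K(\varphi)$ and $\IP(\Omega_K^c)\lesssim K^2/N$. Moreover, there is a centred random variable $\cR_K(\varphi)$, equal to $\Gamma_K(\varphi)-\eta_K(\varphi)$ on $\Omega_K$, with
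\[
\IE\,\cR_K(\varphi)^2\lesssim\big(K\eta_K(\varphi)^2+\eta_K(\varphi^2)\big)/N.
\]
\end{lemma}
\begin{proof}
Let $\bar G_k:=\dd\eta_{k+1}/\dd\eta_k$, $\varphi_K:=\varphi$ and $\varphi_k:=\bar G_kM_{k+1}\varphi_{k+1}$. Then $\eta_k(\varphi_k)=\eta_K(\varphi)$, and by Lemma \ref{lem:schedule}(i),
\[
\eta_k(\varphi_k^2)\le2\eta_{k+1}\big((M_{k+1}\varphi_{k+1})^2\big)\le2\eta_K(\varphi)^2+\tfrac12\eta_{k+1}(\varphi_{k+1}^2).
\]
Hence $\sum_{k\le K}\eta_k(\varphi_k^2)\le4K\eta_K(\varphi)^2+2\eta_K(\varphi^2)$.

Let $\fF_k$ be generated by the particles up to stage $k$, with $\fF_{-1}$ trivial. By construction, $\Gamma_k(\varphi_k)$ is a martingale started from $\eta_K(\varphi)$ at time $-1$. Call its increments $I_k$. Both $\Gamma_k(1)$ and $\Omega_k$ are $\fF_{k-1}$-measurable, and the particles at stage $k$ are independent and identically distributed given $\fF_{k-1}$. So
\[
\IE(I_k^2\mid\fF_{k-1})\le N^{-1}\Gamma_k(1)\,\IE\big(\Gamma_k(\varphi_k^2)\mid\fF_{k-1}\big).
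\]
Thus $\cR_K(\varphi):=\sum_{k\le K}\ind_{\Omega_k}I_k$ is centred, with second moment at most $\frac3{2N}\sum_k\eta_k(\varphi_k^2)$. Finally, $\Gamma_{k+1}(1)=\Gamma_k(\bar G_k)$. Chebyshev's inequality for $\cR_k(\bar G_k)$ gives $\IP(\Omega_k\setminus\Omega_{k+1})\lesssim(k+1)/N$, and we sum over $k<K$.
\end{proof}

\subsection{Computation and Error Analysis}
Algorithm \ref{alg} uses a sufficiently large constant $C_1$ that depends only on $\kappa$. It needs no prior information about $p$ or $D$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE \textbf{Input}: threshold $t$ and tolerance $\varepsilon\in(0,1)$.
\STATE Solve at $\one$ to obtain $\Gm$ and $B$. If $\Gm\le t$, return $0$.
\STATE \emph{Pilot.} For $J=1,2,4,\dots$, run a new system with $\lceil C_1J^3\rceil$ particles through the stages $k<J$. End the pilot at the first stage met with $\eta_k^N(\cG>t)>\frac12$, and call this stage $K$.
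\STATE Run a new system up to stage $K$ with $N=\lceil C_1(K^2+(K+d(\lambda_K))\varepsilon^{-2})\rceil$ particles.
\RETURN $\hat p:=\gamma_K^N(F_K)$.
\end{algorithmic}
\caption{Estimation of $p$ to relative accuracy $\varepsilon$.}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:contrast} hold. With probability at least $\frac34$, Algorithm \ref{alg} returns $\hat p$ with $|\hat p-p|\le\varepsilon p$ after at most
\[
C\,D^4\Lambda^2\big(\varepsilon^{-2}+D^2\Lambda^2\big)
\]
solves. Here $\Lambda=\log(e/p)$, the quantity $D\le m$ is given by \eqref{eq:D}, and $C$ depends only on $\kappa$.
\end{theorem}
\begin{proof}
For the analysis, continue each pilot run to stage $J-1$. On $\Omega_{J-1}$ we have
\[
|\eta_k^N(\cG>t)-p_k|\le2|\cR_k(\ind_{\cG>t}-p_k)|\qquad\text{for }k<J.
\]
By Lemma \ref{lem:ips}, all these errors are at most $\frac14$ except with probability $O(J^2/N)=O(1/(C_1J))$. Summing over $J$, this holds in all runs with probability at least $\frac78$.

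On that event no run passes stage $K_*$. The pilot ends with $J\le2(K_*+1)$, and its output satisfies $K\le K_*$ and $p_K\ge\frac14$. By Lemma \ref{lem:schedule}(ii) it uses $O((K_*+1)^4D^2)=O(D^6\Lambda^4)$ solves.

Condition on such a $K$. We have $\hat p/p=\Gamma_K(F_K)/\eta_K(F_K)$ and $0\le F_K\le1$. Lemmas \ref{lem:ips} and \ref{lem:schedule}(iii) give
\[
\IP(|\hat p-p|>\varepsilon p)\lesssim\frac{K^2}N+\frac{K+1/\eta_K(F_K)}{N\varepsilon^2}\lesssim\frac1{C_1},
\]
so this probability is at most $\frac18$ for large $C_1$. The final run uses $O(N(K+1)D^2)$ solves, with $N\lesssim D^2\Lambda^2+D\Lambda\varepsilon^{-2}$.
\end{proof}

As usual, the median of independent runs reduces the probability of error exponentially. Taking $\delta=0.01$ in \eqref{eq:D} shows that the number of solves is bounded by a polynomial in $1/\varepsilon$ and $\log(1/p(1.01t))$, whatever the value of $m$.

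If the modes of a diffusion coefficient decay, the restriction on the contrast can be removed at the price of a higher degree.

\begin{corollary}
In Example \ref{ex:pde}, let $\rho<1$ be arbitrary and let $k\ge1$ satisfy $\sum_{j>k}\psi_j\le\frac23(1-\rho)\bar c$. Given $p_-\in(0,p]$, one can compute $p$ to relative accuracy $\varepsilon$ with probability at least $\frac34$. The number of solves is bounded by a polynomial in $m$, $1/\varepsilon$ and $\log(1/p_-)$ that depends only on $k$.
\end{corollary}
\begin{proof}
For $x\in[0,1]^k$, let $h(x)$ be the failure probability given $\xi_j=2x_j-1$ for $j\le k$. The conditioned coefficient has mean at least $(1-\rho)\bar c$, so Theorem \ref{thm:main} applies to it with $\kappa=5$. The function $h$ is nonincreasing in each variable and has integral $p$.

Let $b:=1+\varepsilon/k$, and let $I$ be minimal with $b^{-I}\le\varepsilon p_-/k$. Consider the $I^k$ cells $\prod_{j\le k}(b^{-i_j-1},b^{-i_j}]$ with $0\le i_j<I$, and let $\Sigma$ be the Riemann sum of $h$ at their lower corners. The cells miss a volume of at most $\varepsilon p_-$, so $\Sigma\ge p-\varepsilon p_-$. The lower corner of a cell is the upper corner of its dilate by $1/b$, so $\Sigma\le b^kp\le e^\varepsilon p$.

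At each corner take the median of $O(\log(2I^k))$ runs of Algorithm \ref{alg}. Abort a run, with output $0$, if it exceeds the bound of Theorem \ref{thm:main} for $D=m$ and probability $\varepsilon p_-$. With probability at least $\frac34$, every corner value has error at most $\varepsilon\max\{h,p_-\}$. The total error is $O(\varepsilon p)$, and we rescale $\varepsilon$.
\end{proof}

If the $\psi_j$ come from a fixed expansion with $\sum_{j\ge1}\|\psi_j\|_{L^\infty}<\infty$, then $k$ does not depend on $m$.

\subsection{The Multilevel Approximation}
We now move the particles on one coarse mesh. Finer meshes are used only at the last stage, through the selective refinement of \cite{EHM}. Work means the total cost of the solves, and constants in this subsection may also depend on those in Assumption \ref{as:num}.

\begin{theorem}\label{thm:ml}
Let $\kappa<\kappa_0$ and let Assumption \ref{as:num} hold. There is an algorithm that, with probability at least $\frac34$, returns $\hat p$ with $|\hat p-p|\le\varepsilon p$ using work
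\[
\lesssim m^6\Lambda^4\Big(1+\frac m\Delta\Big)^{r/q}\times
\begin{cases}
\varepsilon^{-2}&\text{if }q>r/2,\\
\varepsilon^{-2}\log^2(e/\varepsilon)&\text{if }q=r/2,\\
\varepsilon^{-r/q}&\text{if }q<r/2.
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $\ell_0$ be the first level with $16\kappa m\delta_\ell\le\cG_\ell(\one)-t$. Then $\delta_{\ell_0}\le\Delta/(16\kappa m)$ and $W_0:=\alpha^{-r\ell_0}\lesssim(1+m/\Delta)^{r/q}$. For $\ell\ge\ell_0$ put $h_\ell:=\delta_\ell/\delta_{\ell_0}$ and $\cA_\ell:=\{|\cG-t|\le2\delta_\ell\}$. The monotonicity in Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:band}
\mu(\cG_{\ell_0}>t)\asymp p,\qquad\mu(\cA_\ell)\le P(\Delta+3\delta_\ell)-P(\Delta-2\delta_\ell)\lesssim h_\ell\,p.
\end{equation}
We can therefore choose a finest level $L$ with $h_L\asymp\varepsilon$ and $|\mu(\cG_L>t)-p|\le\varepsilon p/2$. The number of levels from $\ell_0$ to $L$ is $n\lesssim\log(e/\varepsilon)$.

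Run the pilot for $\cG_{\ell_0}$, and let $\eta_K$, $\gamma_K$ and $F_K$ refer to this QoI. With probability at least $\frac78$, the pilot costs $O(m^6\Lambda^4W_0)$ and its output satisfies $K\lesssim m\Lambda$, $\lambda_K\delta_{\ell_0}\lesssim1$ and $\eta_K(F_K)\gtrsim1/m$. We condition on this. Define $\varphi_{\ell_0}:=F_K$ and
\[
\varphi_\ell:=e^{-\lambda_K(\cG_{\ell_0}-t)}\big(\ind_{\cG_\ell>t}-\ind_{\cG_{\ell-1}>t}\big)\quad(\ell>\ell_0),\qquad\text{so that}\quad\mu(\cG_L>t)=\sum_{\ell=\ell_0}^L\gamma_K(\varphi_\ell).
\]
For $\ell>\ell_0$ the function $\varphi_\ell$ vanishes outside $\cA_{\ell-1}$. The exponential factor is $\asymp1$ on $\cA_{\ell_0}$, and $\gamma_K(1)\eta_K(F_K)\asymp p$. So \eqref{eq:band} yields, for all $\ell\ge\ell_0$,
\begin{equation}\label{eq:phi}
|\varphi_\ell|\lesssim1,\qquad\eta_K(|\varphi_\ell|)+\eta_K(\cA_\ell)\lesssim h_\ell\,\eta_K(F_K)\le h_\ell.
\end{equation}

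Put $\beta:=\max\{r/q,\frac32\}$ and $\Sigma:=\sum_\ell h_\ell^{1-\beta/2}$. We take $\hat p:=\sum_\ell\gamma_K^{N_\ell}(\varphi_\ell)$, using independent systems with
\[
N_\ell:=\big\lceil C_2(K+m)^2\big(n+\varepsilon^{-2}\Sigma h_\ell^{\beta/2}\big)\big\rceil
\]
particles. By Lemma \ref{lem:ips}, all $n$ events $\Omega_K$ occur except with probability $O(1/C_2)$. When they do, the sampling error equals $\gamma_K(1)\sum_\ell\cR_K(\varphi_\ell)$. These terms are independent and centred. By \eqref{eq:phi}, the sum has second moment
\[
\lesssim p^2\sum_\ell(K+m)h_\ell/N_\ell\lesssim\varepsilon^2p^2/C_2.
\]

To evaluate $\varphi_\ell$ at a final particle, compute $\cG_i$ for $i=\ell_0,\dots,\ell$ in turn. Stop with the value $0$ as soon as $i<\ell$ and $|\cG_i-t|>\delta_i$. This is correct because $|\cG_{i'}-\cG_i|\le\delta_i$ for $i'\ge i$. Level $i+1$ is thus needed only on $\cA_i$, and
\[
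\IE\big(\ind_{\Omega_K}\eta_K^{N_\ell}(\cA_i)\big)\le2\,\IE\,\Gamma_K(\cA_i)\lesssim h_i.
\]
The expected work of the $\ell$-th system on $\Omega_K$ is therefore $\lesssim N_\ell W_0(K+1)m^2h_\ell^{1-\beta}$. Summing over $\ell$ gives
\[
\lesssim m^5\Lambda^3W_0\big(n\varepsilon^{1-\beta}+\varepsilon^{-2}\Sigma^2\big).
\]
In the three cases of the theorem, $\Sigma^2$ is $O(1)$, $O(n^2)$ and $O(\varepsilon^{2-r/q})$, and $n\varepsilon^{1-\beta}$ is of lower order. For large $C_2$, Chebyshev's inequality for the error and Markov's inequality for the work complete the proof.
\end{proof}

\section{Hardness at High Contrast}\label{sec:hard}
In this section the input is a network as in Example \ref{ex:net} together with a threshold, all given by rational numbers. By Lemma \ref{lem:tail}, the value $\log(1/p)$ for the compliance is polynomial in the input size whenever $p>0$. So Theorem \ref{thm:main} gives polynomially many solves in this size.

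\begin{theorem}\label{thm:hard}
Fix a rational $\kappa>1$ and any $\tau>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates either of the following within a factor of two with probability $\frac34$, even if all leverages are at most $\tau$.
\begin{enumerate}
\item[(a)] For $\kappa>\kappa_*$, the probability $\mu(\cG>t)$ for a resistor network.
\item[(b)] For any $\kappa>1$, the probability $\mu(g(u)>t)$, where the linear functional $g$ is part of the input and each parameter multiplies the conductances of two edges.
\end{enumerate}
\end{theorem}
\begin{proof}
We reduce from the following problem, which Saxe \cite{Saxe} proved NP-complete. Given a graph with $n$ vertices, edge set $E$ and lengths $l_e\in\{1,2\}$, decide whether there are real numbers $x_a$ with $|x_a-x_b|=l_e$ for every edge $e=ab$. We may assume that the graph is connected and $n$ is large. Fix $x_a=0$ at one vertex, orient the edges, and write $x_e:=(x_a-x_b)/l_e$.

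\emph{Step 1: a double well.} For $Y$ uniform on $[1,\kappa]$ and $\sigma\ge0$, let $V(s):=-\log\IE\,e^{-(s^2-\sigma^2)Y}$. Then
\[
V''(s)=2\,\IE Y_{s^2-\sigma^2}-4s^2\Var(Y_{s^2-\sigma^2}).
\]
In case (a) take $\sigma=0$. By \eqref{eq:varrho} there is a rational $s_0>0$ with $V''(s_0)<0$. In case (b), the same inequality holds when $\sigma=s_0$ is a large integer.

The function $U_0(x):=V(x+s_0)+V(x-s_0)$ is even and analytic, grows quadratically, and has $U_0''(0)<0$. Let $x_1$ be its smallest positive global minimizer. By analyticity, $U_0''\ge0$ near $x_1$. The nonnegative global minimizers of $U(x):=U_0(x)+\delta x^2$ lie in $[0,x_1]$ and tend to $x_1$ as $\delta\downarrow0$. Moreover, $U$ is strongly convex on a fixed neighbourhood of $x_1$. So for a fixed small rational $\delta>0$ there are $x_*,c>0$ with
\[
U(\pm x_*)=U_{\min},\qquad U(x)\ge U_{\min}+c(|x|-x_*)^2\quad\forall x\in\IR.
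\]

Let $\cE(x):=\sum_eU(x_e)$. For a positive instance, $\min\cE=|E|U_{\min}$. Conversely, suppose $\big||x_e|-x_*\big|<x_*/(2n)$ for all $e$. Around any cycle, the signed sum of $l_e\operatorname{sign}(x_e)$ is then an integer of modulus less than one, hence zero, and the instance is positive. So a negative instance has
\begin{equation}\label{eq:gap}
\min\cE\ge|E|U_{\min}+cx_*^2/(4n^2).
\end{equation}

\emph{Step 2: a Laplace transform.} Let $N:=n^4$. For each pair $(e,\pm)$ take $N$ parameters, and call their sum $Y_e^\pm$. Define
\[
\Phi(y):=\min_x\Phi(y,x),\qquad\Phi(y,x):=\sum_e\Big(N\delta x_e^2+\sum_\pm Y_e^\pm\big((x_e\pm s_0)^2-\sigma^2\big)\Big).
\]
For fixed $x$ we have $\mu(e^{-\Phi(\cdot,x)})=e^{-N\cE(x)}$, so $\mu(e^{-\Phi})\ge e^{-N\min\cE}$. Comparison with $x=0$ shows that the minimizer satisfies $\sum_ex_e^2\lesssim|E|$, so it lies in a box of side $O(n^2)$. The Hessian in $x$ has norm $O(Nn^2)$. Restricting $x$ to a grid of spacing $1/(Nn^2)$ in that box therefore changes the minimum by $O(1)$. Bounding the maximum of $e^{-\Phi(y,x)}$ over the $n^{O(n)}$ grid points by the sum, we find
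\begin{equation}\label{eq:laplace}
\log\mu(e^{-\Phi})=-N\min\cE+O(n\log n).
\end{equation}

\emph{Step 3: the network.} Ground the fixed vertex and put $R:=N^2|E|$. Give each edge $e=ab$ the fixed conductance $N\delta/l_e^2$. For each $(e,\pm)$ add a vertex $o$. Join it to $a$ by the fixed conductance $R/l_e^2$, and to $b$ by $N$ parallel edges with conductances $y_j/l_e^2$, using the parameters of $(e,\pm)$. With $\zeta_e^\pm:=(x_o-x_a)/l_e$, choose the load $f(x):=\sum_{e,\pm}\pm Rs_0\zeta_e^\pm$. For $Y>0$,
\[
\max_\zeta\big(\pm2Rs_0\zeta-R\zeta^2-Y(x_e+\zeta)^2\big)=Rs_0^2-\frac{RY}{R+Y}(x_e\pm s_0)^2,\qquad0\le Y-\frac{RY}{R+Y}\le\frac{Y^2}R.
\]
The bound $\sum_ex_e^2\lesssim|E|$ at the minimizer persists when each $Y_e^\pm$ is replaced by $RY_e^\pm/(R+Y_e^\pm)$. So \eqref{eq:G} gives
\[
\cG=2|E|Rs_0^2-\Phi-\sigma^2\sum_{e,\pm}Y_e^\pm+O(1).
\]

In case (b), add one more vertex for each $(e,\pm)$, with injected current $R\sigma$. Join it to the ground by the fixed conductance $R$ and by $N$ edges with conductances $y_j$, using the same parameters. Let $g$ equal $f$ on the earlier vertices and minus the injected current on the new ones. Each new vertex contributes
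\[
-\frac{R^2\sigma^2}{R+Y_e^\pm}=-R\sigma^2+\sigma^2Y_e^\pm+O(1/|E|)
\]
to $g(u)$. In both cases, the QoI minus a known rational constant is a function $Z=-\Phi+O(1)$. Each random edge has $N$ parallel copies, so all leverages are at most $2/N\le\tau$.

\emph{Step 4: the decision.} We have $|Z|<M$ for an integer $M\lesssim N|E|$. With $t$ ranging over the integers in $[-M,M]$,
\[
\max_te^t\mu(Z>t)\le\mu(e^Z)\le e(2M+1)\max_te^t\mu(Z>t).
\]
Suppose these probabilities can be approximated within a factor of two, using medians so that all estimates hold together with probability $\frac34$. By \eqref{eq:laplace} we then know $\min\cE$ up to $O(n^{-3}\log n)$. The constant $U_{\min}$ can be computed to accuracy $n^{-5}$ in polynomial time by a grid search. By \eqref{eq:gap}, this decides the instance.
\end{proof}

\section{Conclusions}\label{sec:conc}
For nonnegative affine modes with uniform parameters and moderate contrast, arbitrarily small failure probabilities of the compliance can be computed to relative accuracy with polynomially many solves, and no mixing hypothesis is needed. For networks, some restriction on the contrast and on the QoI is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. At small leverage the critical contrast is $\kappa_*$.

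Without a leverage condition, the range $\kappa_0\le\kappa\le\kappa_*$ remains open. Our hardness result concerns general networks, and we have not proved it for a diffusion equation on a fixed domain. Sign-changing modes and lognormal coefficients are not covered. The exponents in Theorem \ref{thm:main} have not been optimized, and we report no numerical experiments.

\begin{thebibliography}{99}
\bibitem{AB} S.-K. Au and J. L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. \emph{Probab. Eng. Mech.} 16, 2001.
\bibitem{AP} R. Aylwin and J. Pinto. A multilevel interacting particle system method for the estimation of failure probabilities. arXiv:2608.27275, 2026.
\bibitem{BK} M. Biskup and R. Koteck\'y. Phase coexistence of gradient Gibbs states. \emph{Probab. Theory Related Fields} 139, 2007.
\bibitem{CDFG} F. C\'erou, P. Del Moral, T. Furon and A. Guyader. Sequential Monte Carlo for rare event estimation. \emph{Stat. Comput.} 22, 2012.
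\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{DFK} M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM} 38, 1991.
\bibitem{EHM} D. Elfverson, F. Hellman and A. M\aa lqvist. A multilevel Monte Carlo method for computing failure probabilities. \emph{SIAM/ASA J. Uncertain. Quantif.} 4, 2016.
\bibitem{ESWD} D. Elfverson, R. Scheichl, S. Weissmann and F. A. DiazDelaO. Adaptive multilevel subset simulation with selective refinement. arXiv:2208.05392, 2022.
\bibitem{FFG} W. Feng, Y. Fu and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.
\bibitem{HST} A.-L. Haji-Ali, J. Spence and A. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. \emph{SIAM J. Numer. Anal.} 60, 2022.
\bibitem{Hel} B. Helffer. Remarks on decay of correlations and Witten Laplacians, Brascamp--Lieb inequalities and semiclassical limit. \emph{J. Funct. Anal.} 155, 1998.
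\bibitem{KN} R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.} 37, 2012.
\bibitem{Led1} M. Ledoux. A simple analytic proof of an inequality by P. Buser. \emph{Proc. Amer. Math. Soc.} 121, 1994.
\bibitem{Led2} M. Ledoux. Logarithmic Sobolev inequalities for unbounded spin systems revisited. In \emph{S\'eminaire de Probabilit\'es XXXV}. Springer, 2001.
\bibitem{LCV} Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.
\bibitem{LV} L. Lov\'asz and S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. \emph{J. Comput. System Sci.} 72, 2006.
\bibitem{Ros} R. Rossignol. Noise-stability and central limit theorems for effective resistance of random electric networks. \emph{Ann. Probab.} 44, 2016.
\bibitem{Saxe} J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. In \emph{Proc. 17th Allerton Conference on Communication, Control and Computing}, 1979.
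\bibitem{Sch} N. Schweizer. Non-asymptotic error bounds for sequential MCMC and stability of Feynman--Kac propagators. arXiv:1204.2382, 2012.
\bibitem{SH} C. E. Shannon and D. W. Hagelbarger. Concavity of resistance functions. \emph{J. Appl. Phys.} 27, 1956.
\bibitem{UP} E. Ullmann and I. Papaioannou. Multilevel estimation of rare events. \emph{SIAM/ASA J. Uncertain. Quantif.} 3, 2015.
\bibitem{VW} S. S. Vempala and A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.
\bibitem{WLPU} F. Wagner, J. Latz, I. Papaioannou and E. Ullmann. Multilevel sequential importance sampling for rare event estimation. \emph{SIAM J. Sci. Comput.} 42, 2020.
\bibitem{WKT} Q. Wang, A. Katsevich and S. Tong. Geometry-informed importance sampling for rare events. arXiv:2610.27442, 2026.
\end{thebibliography}

\appendix
\section{The Poincar\'e Inequality up to the Critical Contrast}\label{apdx}
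Let $\kappa<\kappa_*$, and let all leverages be at most $\tau\le1$, where $\tau$ is small in terms of $\kappa$. Replacing $f$ by $\sqrt\lambda f$, we may assume $W=\cG$ and $\theta_j=|u|_j^2$. Fix an admissible $X$ and write $\cD=\cD(X)$. We prove that
\begin{equation}\label{eq:goal}
\IE\big(X^\top\nabla^2W\,X\big)=2\,\IE\|w_X\|_y^2\le\big(\varrho+C\tau^{1/4}\big)\cD.
\end{equation}
Since $\varrho<1$, this gives \eqref{eq:crit} with $\delta=(1-\varrho)/2$ for all $\tau$ up to some $\tau_\kappa>0$. The idea is that a parameter of small leverage barely changes $u$ and $w_X$ in its own seminorm, so that it can be averaged out. Quotients with denominator $\theta_j=0$ are read as zero.

\subsection{Consequences of Small Leverage}
Since $A(y)\ge A(\one)$, we have $\tr(A(y)^{-1}A_j)\le\tau$, and in particular $|v|_j^2\le\tau\|v\|_y^2$. Let $v_j:=-\partial_ju$, so that $a(y;v_j,v)=a_j(u,v)$ for all $v$. Then
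\begin{equation}\label{eq:lev}
\|v_j\|_y^2\le\tau\theta_j,\qquad|v_j|_j\le\tau\sqrt{\theta_j},\qquad\partial_j\theta_i=-2a_i(u,v_j),\qquad-2\tau\theta_j\le\partial_j\theta_j\le0.
\end{equation}
In particular, on a line parallel to the $j$-th axis, $\theta_j$ is either positive throughout or identically zero. The numbers $S_{ij}:=|v_j|_i^2$ satisfy
\begin{equation}\label{eq:S}
\sum_iS_{ij}\le\tau\theta_j,\qquad\sum_jS_{ij}/\theta_j\le\tau.
\end{equation}
The first bound follows from \eqref{eq:lev}. For the second, note that $\sum_ja(y;v_j,v)^2/\theta_j\le\sum_j|v|_j^2\le\|v\|_y^2$ for every $v$. By the spectral theorem, $|v|_i^2=\sum_kc_k\,a(y;v,b_k)^2$ with $\|b_k\|_y=1$, $c_k\ge0$ and $\sum_kc_k\le\tau$. Apply the previous inequality to each $b_k$.

\subsection{Truncation}
Put $T:=\tau^{-1/2}$, $\chi_j:=T/(T+\theta_j)$, $\tilde X_j:=\chi_jX_j$ and $w:=w_{\tilde X}$. We have $(1-\chi_j)^2\le\theta_j/T$. Lemma \ref{lem:basic}(i) and \eqref{eq:hardy} therefore give
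\begin{equation}\label{eq:trunc}
\IE\|w_X-w\|_y^2\lesssim\cD/T,\qquad\IE\|w\|_y^2\lesssim\cD.
\end{equation}
So it suffices to prove the inequality in \eqref{eq:goal} with $w$ in place of $w_X$. Define
\[
\beta_j:=a_j(u,w)/\sqrt{\theta_j},\qquad\Xi_j:=\chi_j\sqrt{\theta_j}\,X_j.
\]
Then $|\beta_j|\le|w|_j$ and $\IE\sum_j(\beta_j^2+\Xi_j^2)\lesssim\cD$. Moreover, $\|w\|_y^2=\sum_j\Xi_j\beta_j$ and $\|w\|_y^2\ge\sum_jy_j\beta_j^2$. Hence
\begin{equation}\label{eq:split}
\|w\|_y^2\le\sum_j\big(2\Xi_j\beta_j-y_j\beta_j^2\big).
\end{equation}

We next show that $\beta_j$ varies little with $y_j$. Differentiate the equation \eqref{eq:w} for $w$ in $y_j$ and test with $v_j$. Since $a_j(u,\partial_jw)=a(y;v_j,\partial_jw)$, we obtain
\[
\partial_j\big(a_j(u,w)\big)=-2a_j(v_j,w)+\sum_i\partial_j\tilde X_i\,a_i(u,v_j)-\sum_i\tilde X_iS_{ij},
\]
where
\[
\partial_j\tilde X_i=\chi_i\partial_jX_i+\frac{2T}{(T+\theta_i)^2}\,a_i(u,v_j)X_i.
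\]
Now use $a_i(u,v_j)^2\le\theta_iS_{ij}$, $\chi_i^2\theta_i\le T$ and $2T\theta_i\le(T+\theta_i)^2$. With \eqref{eq:lev}, the first bound in \eqref{eq:S} and the Cauchy--Schwarz inequality, these give
\[
|\partial_j\beta_j|\le3\tau|w|_j+\Big(\tau T\sum_i(\partial_jX_i)^2\Big)^{1/2}+2\Big(\tau\sum_iX_i^2S_{ij}\Big)^{1/2}.
\]
Square, divide by $(1+\theta_j)^2$, and sum over $j$. The second bound in \eqref{eq:S}, together with \eqref{eq:trunc} and \eqref{eq:hardy}, yields
\begin{equation}\label{eq:slow}
\IE\sum_j\frac{(\partial_j\beta_j)^2}{(1+\theta_j)^2}\lesssim\tau T\cD=\tau^{1/2}\cD.
\end{equation}

\subsection{The One-Dimensional Estimate}
Fix $j$ and the other variables, and drop the index from $y_j$, $X_j$, $\theta_j$, $\beta_j$, $\Xi_j$ and $\chi_j$. Let $\IE_j$ and $\Var_j$ refer to the conditional law of $y$. We may assume $s:=\theta(1)>0$, since otherwise the $j$-th term of \eqref{eq:split} vanishes on this line. We need three facts.

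First, \eqref{eq:lev} gives $se^{-2\tau(y-1)}\le\theta(y)\le s$, and so
\[
0\le W(y)-W(1)+s(y-1)\le\tau\kappa s(y-1).
\]
The variable $s(Y_s-1)$ is stochastically dominated by a standard exponential variable. Thus, for $\tau\kappa\le\frac12$, the first two moments of $(1+s)(y-1)$ under $\IE_j$ differ by $O(\tau)$ from those of $(1+s)(Y_s-1)$, uniformly in $s$. By \eqref{eq:varrho},
\begin{equation}\label{eq:f1}
2s\Var_j(y)\le(\varrho+C\tau)\,\IE_jy.
\end{equation}
Second, an integration by parts gives $\IE_jX=-\IE_j\big((y-\IE_jy)(X'+W'X)\big)$. By \eqref{eq:ibp} in one dimension and $W''\ge0$,
\begin{equation}\label{eq:f2}
(\IE_jX)^2\le\Var_j(y)\,\IE_j(X')^2.
\end{equation}
Third, $W''\le2\tau\theta$. For small $\tau$, \eqref{eq:hardy} shows that \eqref{eq:crit} holds on the line with $\delta=\frac12$. Lemma \ref{lem:bochner} with $m=1$ then gives
\begin{equation}\label{eq:f3}
\Var_j(\beta)\lesssim\IE_j\frac{(\beta')^2}{(1+\theta)^2}.
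\end{equation}

With $\bar\beta:=\IE_j\beta$, we split
\[
\IE_j(2\Xi\beta-y\beta^2)=\big(2\bar\beta\,\IE_j\Xi-\bar\beta^2\,\IE_jy\big)+\IE_j\big((\beta-\bar\beta)(2\Xi-y(\beta+\bar\beta))\big).
\]
The first term is at most $(\IE_j\Xi)^2/\IE_jy$. The factor $\chi\sqrt\theta$ is at most $\sqrt s$ and varies along the line by a relative amount $O(\tau)$. Hence
\[
|\IE_j\Xi|\le\sqrt s\,|\IE_jX|+C\tau\sqrt s\,\IE_j|X|,
\]
and $s\,\IE_jX^2\lesssim\IE_j(X')^2$ by \eqref{eq:hardy} on the line. By \eqref{eq:f1} and \eqref{eq:f2}, the first term is therefore at most $(\varrho/2+C\tau)\IE_j(X')^2$.

Finally, average over the other variables and sum over $j$. The first terms contribute at most $(\varrho/2+C\tau)\cD$. By the Cauchy--Schwarz inequality, \eqref{eq:f3} and \eqref{eq:slow}, the second terms contribute
\[
\lesssim\Big(\IE\sum_j\Var_j(\beta_j)\Big)^{1/2}\Big(\IE\sum_j(\Xi_j^2+\beta_j^2)\Big)^{1/2}\lesssim\tau^{1/4}\cD.
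\]
With \eqref{eq:split} and \eqref{eq:trunc}, this proves \eqref{eq:goal} and completes the proof of Theorem \ref{thm:poincare}.\qed

\end{document}
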